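# NECESSARY AND SUFFICIENT CONDITIONS FOR DENSITY SMOOTHNESS ESTIMATION WITH ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Besov smoothness parameter of a density is known to be the lower limit of a sequence of wavelet estimators. We determine when it can be estimated consistently. The densities have compact support and positive smoothness, the parameter is truncated at a fixed integer $r\ge2$, and convergence is pointwise in the density. On a Borel class, a consistent estimator exists if and only if every compact subclass is self-similar in a weak sense. We also give a wavelet formula for the smallest asymptotic error on the class. The answer is the same for clean data, for every known additive noise, and for centered Gaussian noise of unknown variance. Noise affects only the speed. A known noise with a finite moment of some positive order preserves the rate $1/\log n$ on every class if and only if its characteristic function satisfies a condition on logarithmic capacity. For such noises, the same condition is necessary and sufficient for polynomial deconvolution rates over compactly supported Besov balls.

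*2020 Mathematics Subject Classification.* 62G05, 62G07, 62G20, 42C40, 31A15.

*Key words and phrases.* smoothness parameter, consistency, wavelets, additive noise, self-similarity, logarithmic capacity.

## 1. Introduction

The Besov smoothness parameter $s_p^*$ of a density governs the rate of convergence of its estimators, so one would like to read it from the data. Dziedziul, Kucharska and Wolnik [9] and Dziedziul and Ćmiel [8] constructed wavelet estimators which are *pseudo-consistent*: their lower limit equals $s_p^*$ almost surely. Zhao and Zhuang [21] carried this over to observations $Y=X+\varepsilon$, where the law $\varphi$ of the noise satisfies

(C) $\ \widehat\varphi(t)\ge C(1+t^2)^{-\nu/2}$ for some $\nu\ge0$.

A lower limit does not tell us which terms of the sequence to trust. True consistency is known for piecewise smooth densities [8, 21] and under the self-similarity conditions used for confidence bands [2, 12]. Related tests are studied in [3, 4]. All these conditions on the density are sufficient conditions. The same is true of the conditions on the noise. Polynomial deconvolution rates are known under (C) [11] and for certain characteristic functions with isolated zeros [1, 18], while logarithmic rates hold much more generally for compactly supported densities [17].

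This paper gives necessary and sufficient conditions on both the class and the noise. We consider compactly supported densities with $s_p^*>0$ and estimate $\min\{s_p^*,r\}$, where $r\ge2$ is a fixed integer. Consistency and rates for this parameter are pointwise in the density.

1. *Which classes?* Call a class weakly self-similar if there is one function $h$ such that, for each member and all large $j$, some wavelet level between $j$ and $h(j)$ nearly displays the true smoothness. These are exactly the classes on which an everywhere pseudo-consistent estimator can converge (Theorem 3.1). A Borel class admits a consistent estimator if and only if all its compact subclasses are weakly self-similar. Otherwise we compute the smallest possible error (Theorem 3.2). Neither answer depends on the noise.
2. *Which rates?* For a known noise and an arbitrary class, Theorem 3.3 characterizes the attainable rates, up to replacing $n$ by a power of $n$.
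3. *Which noises?* For a known noise with a finite moment of some positive order, Theorem 3.4 gives the exact replacement for (C). It is a lower bound on the logarithmic capacity of the sets where $|\widehat\varphi|$ is not too small. It can hold even when $\widehat\varphi$ vanishes outside a set of finite measure.

Abstract topological criteria for consistency with clean data are due to Le Cam and Schwartz [16] and Dembo and Peres [5]; see also [6]. We use the separation argument of [5], the minimum distance method of Yatracos [20], and moduli of continuity as in Donoho and Liu [7]. For compactly supported noise, our capacity condition reduces to the slow decrease condition of Ehrenpreis from the theory of convolution equations ([10], [14, Section 16.3]). To our knowledge, the characterization of the classes by self-similarity, the error formula and the capacity criterion are new.

The rest of this section fixes notation and states three tools. Section 2 contains the definitions and lemmas, and Section 3 the main results.

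We write $A\lesssim B$ if $A$ is at most a constant multiple of $B$. The letters $C,c$ denote positive constants which may change between lines, and $\widehat u(t)=\int e^{-itx}u(x)dx$. Topological terms for sets of densities refer to $L^1(\mathbb R)$. A set is $\sigma$-compact if it is a countable union of compact sets.

Fix $1\le p\le\infty$ and an integer $r\ge2$. Let $\phi,\psi$ be the compactly supported scaling function and wavelet of an orthonormal $(r+2)$-regular multiresolution analysis. Put $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, $\alpha_{0,k}=\int f\phi(\cdot-k)$, $\beta_{j,k}=\int f\psi_{j,k}$ and
$$b_j(f):=2^{j(\frac12-\frac1p)}\|\beta_{j,\cdot}\|_{l_p}.$$
Since $\sum_k|\psi(\cdot-k)|$ is bounded,
$$|b_j(f)-b_j(f')|\le C2^j\|f-f'\|_1.\tag{1}$$

**Lemma 1.1** ([13]). *For $0<\sigma<r+2$, the quantity $\|\alpha_{0,\cdot}\|_{l_p}+\sup_{j\ge0}2^{j\sigma}b_j(f)$ is finite exactly when $f\in B^\sigma_{p,\infty}(\mathbb R)$, and it is an equivalent norm on that space.*

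**Lemma 1.2** (Kechris, Louveau and Woodin; [15, Theorem 21.22]). *Let $\mathcal A,\mathcal B$ be disjoint subsets of a Polish space, with $\mathcal A$ Borel. Suppose that no $F_\sigma$ set contains $\mathcal A$ and misses $\mathcal B$. Then there is a set $K\subset\mathcal A\cup\mathcal B$, homeomorphic to the Cantor set, such that $K\cap\mathcal B$ is countable and dense in $K$.*

The logarithmic capacity of a compact set $E\subset\mathbb R$ is defined by
$$\log\operatorname{cap}E=\sup_\mu\iint\log|x-y|\,d\mu(x)d\mu(y),$$
where $\mu$ runs over the probability measures on $E$. For $N\ge2$ distinct points $x_1,\dots,x_N$, let $\bar d$ be the geometric mean of the distances $|x_i-x_k|$, $i\ne k$.

**Lemma 1.3.** *Let $E\subset\mathbb R$ be compact, with Lebesgue measure $|E|$.*

(i) $\operatorname{cap}E\ge|E|/4$.

(ii) *If $E\subset[t-\Lambda,t+\Lambda]$ has positive capacity and $P$ is a polynomial of degree at most $N$, then $|P(t)|\le(\Lambda/\operatorname{cap}E)^N\max_E|P|$.*

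(iii) *If the distinct points $x_1,\dots,x_N\in E$ maximize $\bar d$, then $\prod_i|x-x_i|\le\bar d^{\,N}$ on $E$.*

(iv) *For distinct $x_1,\dots,x_N$ and $\rho>0$, the set $\bigcup_i[x_i-\rho,x_i+\rho]$ has capacity at least $\frac14\rho^{1/N}\bar d^{\,1-1/N}$.*

*Proof.* Parts (i) and (iii) are in [19, Theorems 5.3.2 and 5.5.4]. Part (ii) is trivial for $t\in E$. Otherwise it follows from Bernstein's lemma [19, Theorem 5.5.7], because the Green function at $t$ is $\int\log|t-x|d\mu_E(x)-\log\operatorname{cap}E$, with $\mu_E$ the equilibrium measure.

For (iv), let $\mu_i$ be the arcsine law on $[x_i-\rho,x_i+\rho]$. For real $y$,
$$\int\log|x-y|d\mu_i(x)\ge\log\big(\max\{|y-x_i|,\rho\}/2\big).$$
Hence $\iint\log|x-y|d\mu_id\mu_k$ is at least $\log(\rho/2)$ for $i=k$, and at least $\log(|x_i-x_k|/4)$ for $i\ne k$. Now take $\mu=N^{-1}\sum_i\mu_i$. □

## 2. Smoothness parameter and noise

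Let $s_p^*(f):=\sup\{\sigma:f\in B^\sigma_{p,\infty}(\mathbb R)\}$, and let $\mathcal D$ be the set of compactly supported densities with $s_p^*>0$. A *class* is a nonempty subset of $\mathcal D$. Our target is
$$s(f):=\min\{s_p^*(f),r\},$$
which equals $s_p^*$ under the assumption $0<s_p^*<r$ of [8, 21].

The set $\mathcal D$ is the increasing union of the sets
$$\mathcal K_m:=\{f\text{ a density on }[-m,m]:\ b_j(f)\le m2^{-j/m}\text{ for all }j\ge0\}.$$
A member of $\mathcal K_m$ has at most $C_m2^j$ nonzero coefficients at level $j$. By Hölder's inequality, $\mathcal K_m$ is therefore bounded in $B^{1/m}_{1,\infty}$. Cutting the wavelet expansion at level $J$ costs at most $C_m2^{-J/m}$ in $L^1$, and leaves a bounded set of dimension at most $C_m2^J$. Thus, for $0<\eta<1$, every subset of $\mathcal K_m$ contains an $\eta$-net with at most $\exp(C_m\eta^{-m-1})$ points. As $\mathcal K_m$ is closed, it is compact.

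For $j\ge1$ define the exponent at level $j$ by
$$a_j(f):=-\frac1j\log_2\big(b_j(f)+2^{-jr}\big).$$
It is continuous by (1), and Lemma 1.1 gives $s(f)=\liminf_ja_j(f)$. In particular,
$$\{s\le q\}=\bigcap_j\bigcup_{i\ge j}\{a_i<q+1/j\}\quad\text{is a }G_\delta\text{ subset of }\mathcal D.\tag{2}$$

**Definition 2.1.** A *window* is a strictly increasing map $h:\mathbb N\to\mathbb N$. Put
$$s^h(f):=\limsup_{j\to\infty}\ \min_{j\le i\le h(j)}a_i(f),\qquad \Gamma(\mathcal F):=\inf_h\sup_{f\in\mathcal F}\big(s^h(f)-s(f)\big).$$
A class $\mathcal F$ is *weakly self-similar* if $s^h=s$ on $\mathcal F$ for some window $h$.

Always $s\le s^h\le r$. For $h(j)=j$, equality $s^h(f)=s(f)$ means that $a_j(f)$ converges. The self-similarity condition of [2] involves linear windows, whereas here $h$ may grow arbitrarily fast. Each single density has a suitable window, so the content of the definition is that one window serves the whole class.

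**Lemma 2.1.** (i) *For any windows $h_1,h_2,\dots$ there is a window $h$ with $s^h\le s^{h_k}$ for all $k$. In particular, the infimum defining $\Gamma$ is attained.*

(ii) *Let $C_1,C_2,\ldots\subset\mathcal D$ be compact, with $s\le q_k$ on $C_k$. Then there is a window $h$ with $s^h\le q_k$ on $C_k$ for all $k$.*

(iii) *If $K$ is a compact class in which $\{s\le q\}$ and $\{s\ge q'\}$ are both dense, then $\Gamma(K)\ge q'-q$.*

*Proof.* For (i), take $h(j)=\max_{k\le j}h_k(j)$.

For (ii), fix $k$ and $j$. The open sets $\{a_i<q_k+1/j\}$, $i\ge j$, cover $C_k$. So do those with $j\le i\le h_k(j)$, if $h_k(j)$ is large enough. We may take $h_k$ strictly increasing. Then $s^{h_k}\le q_k$ on $C_k$, and (i) applies.

For (iii), fix $h$. The set
$$\{s^h\ge q'\}=\bigcap_k\bigcup_{j\ge k}\Big\{\min_{j\le i\le h(j)}a_i>q'-1/k\Big\}$$
is a $G_\delta$ set containing $\{s\ge q'\}$. By (2) and Baire's theorem, it meets $\{s\le q\}$ inside $K$. □

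We observe independent copies $Y_1,Y_2,\dots$ of $Y=X+\varepsilon$. Here $X$ has density $f\in\mathcal D$, and $\varepsilon$ is independent of $X$ with law $\varphi$, which need not have a density. An estimator is a sequence of measurable functions $\widehat s_n(Y_1,\dots,Y_n)$. Put $d_\varphi(f,f'):=\|(f-f')*\varphi\|_1$. For a fixed noise and any event $B$ determined by $Y_1,\dots,Y_n$,
$$|\mathbb P_f(B)-\mathbb P_{f'}(B)|\le\tfrac n2\,d_\varphi(f,f')\le\tfrac n2\|f-f'\|_1.\tag{3}$$

**Definition 2.2.** A nonempty family $\mathcal N$ of noise laws is *admissible* if it is a countable union of weakly compact sets $\mathcal N_l$, and $f*\varphi=f'*\varphi'$ implies $f=f'$ whenever $f,f'\in\mathcal D$ and $\varphi,\varphi'\in\mathcal N$.

Every single law is admissible, since $\widehat\varphi\ne0$ near the origin and $\widehat f-\widehat{f'}$ is entire. This includes the case of no noise. The family of all centered Gaussian laws is also admissible, since convolution with a nondegenerate Gaussian law never has compact support.

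Part (i) of the next lemma adapts the test of [5].

**Lemma 2.2.** *Let $\mathcal N$ be admissible.*

(i) *For compact classes $C_1,C_2,\dots$ there are statistics $\widehat m_n$ with the following property. If $f\in\bigcup_mC_m$ and $\varphi\in\mathcal N$, then almost surely $\widehat m_n$ is eventually equal to a nonrandom index $m$ with $f\in C_m$.*

(ii) *There are density estimators $f_n$ and statistics $\eta_n$ such that, for all $f\in\mathcal D$ and $\varphi\in\mathcal N$, almost surely $\eta_n\to0$ and $\|f_n-f\|_1\le\eta_n$ for all large $n$.*

*Proof.* Enumerate the products $C_m\times\mathcal N_l$ as $\mathcal M_1,\mathcal M_2,\dots$. Let $\mathcal G_k$ be the set of distribution functions of $f*\varphi$ with $(f,\varphi)\in\mathcal M_k$. Weak convergence to a continuous distribution function is uniform, so $\mathcal G_k$ is compact in the supremum norm.

Let $G$ be the distribution function of $Y$, and $G_n$ the empirical one. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely $\|G_n-G\|_\infty\le n^{-1/3}$ for large $n$. Let $\widehat k_n$ be the least $k\le n$ with $\operatorname{dist}(G_n,\mathcal G_k)\le n^{-1/3}$, or $1$ if there is none. Eventually $\widehat k_n$ is the least $k$ with $G\in\mathcal G_k$. By admissibility, $f$ lies in the first factor of that $\mathcal M_k$. This proves (i).

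For (ii), let the $C_m$ be the nonempty sets $\mathcal K_m$, and fix a dense sequence in each $\mathcal M_k$. In $\mathcal M_{\widehat k_n}$ take the first pair whose distribution function is within $2n^{-1/3}$ of $G_n$, or the first pair if there is none. Let $f_n$ be its density component. Let $\eta_{k,n}$ be the supremum of $\|f'-f''\|_1$ over two pairs in $\mathcal M_k$ whose distribution functions are within $3n^{-1/3}$ of each other. Compactness and admissibility give $\eta_{k,n}\to0$ for each $k$. Take $\eta_n=\eta_{\widehat k_n,n}$. □

**Lemma 2.3** (cf. [20]). *Let $\varphi$ be known and let $\mathcal F\subset\mathcal K_m$ be a class. There are $c>0$ and estimators $f_n$ with values in $\mathcal F$ such that, for large $n$,*
$$\sup_{f\in\mathcal F}\mathbb P_f\{d_\varphi(f_n,f)>n^{-c}\}\le e^{-\sqrt n}.$$

*Proof.* Put $\eta=n^{-1/(5m+5)}$. For large $n$, the class has an $\eta$-net with at most $\exp(n^{1/4})$ points. Consider the sets $\{f'*\varphi>f''*\varphi\}$ for $f',f''$ in the net. Let $f_n$ be a net point which minimizes the largest deviation, over these sets, between $f_n*\varphi$ and the empirical measure.

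By Hoeffding's inequality, with probability at least $1-e^{-\sqrt n}$, the empirical and true probabilities of all these sets differ by at most $n^{-1/4}$. On this event, a net point $f'$ within $\eta$ of $f$ has deviation at most $\eta/2+n^{-1/4}$. Hence $d_\varphi(f_n,f')\le4(\eta/2+n^{-1/4})$ and $d_\varphi(f_n,f)\le3\eta+4n^{-1/4}$. □

We now introduce the condition which replaces (C). Put $\ell(t):=\log(2+|t|)$ and
$$E_A(t):=\big\{x\in\mathbb R:\ |x-t|\le A\ell(t),\ \ |\widehat\varphi(x)|\ge(2+|t|)^{-A}\big\}.$$

(Cap) There is $A\ge1$ such that $\operatorname{cap}E_A(t)\ge\ell(t)/A$ for all $t\in\mathbb R$.

The requirement weakens as $A$ grows. On any bounded set of $t$ it holds for large $A$, because $|\widehat\varphi|\ge1/2$ near the origin.

**Lemma 2.4.** *For every noise law $\varphi$ and every $m$ there is $c>0$ such that, for $f,f'\in\mathcal K_m$ with $\eta:=d_\varphi(f,f')>0$ sufficiently small,*
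$$\|f-f'\|_1\le(\log(1/\eta))^{-c}.$$
*If* (Cap) *holds, the right side can be replaced by $\eta^c$.*

*Proof.* Let $\mu$ be a signed measure on $[-L,L]$ of total variation at most $2$. Let $E\subset[t-\Lambda,t+\Lambda]$ be compact with $\operatorname{cap}E\ge\Lambda/D$. We claim that
$$|\widehat\mu(t)|\le D^N\max_E|\widehat\mu|+2e^{-N}\qquad\text{for every integer }N\ge e^2DL\Lambda.\tag{4}$$
Indeed, on $[t-\Lambda,t+\Lambda]$ the Taylor polynomial of $\widehat\mu$ at $t$ of degree $N-1$ differs from $\widehat\mu$ by at most $2(L\Lambda)^N/N!\le2(eD)^{-N}$. Lemma 1.3(ii), applied to this polynomial, gives (4).

Let $u=f-f'$, so that $|\widehat u\widehat\varphi|\le\eta$, and take $L=m$. Assume (Cap), and let $T\ge4$ and $|t|\le T/2$. Use (4) with
$$E=E_A(t),\qquad\Lambda=A\ell(t),\qquad D=A^2,\qquad N=\lceil e^2A^3m\log T\rceil.$$
We obtain $|\widehat u(t)|\lesssim T^B\eta+T^{-1}$, where $B$ depends only on $A$ and $m$. The choice $T=\eta^{-1/(B+1)}$ yields
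$$|\widehat u(t)|\lesssim T^{-1}\qquad(|t|\le T/2).\tag{5}$$

For a general noise, let $E$ be a fixed interval about the origin on which $|\widehat\varphi|\ge1/2$. Take $\Lambda=T$, so that $D$ is of order $T$, and take $N$ of order $T^2$. Then (4) gives $|\widehat u(t)|\lesssim e^{CT^2\log T}\eta+T^{-1}$. So (5) holds with $T=(\log(1/\eta))^{1/3}$.

Let $\kappa$ be a Schwartz function with integral $1$ and $\operatorname{supp}\widehat\kappa\subset[-\frac12,\frac12]$, and put $\kappa_T=T\kappa(T\cdot)$. By (5), $\|u*\kappa_T\|_2\lesssim T^{-1/2}$. Since $\mathcal K_m$ is bounded in $B^{1/m}_{1,\infty}$, we have $\|u-u*\kappa_T\|_1\lesssim T^{-1/(2m)}$. As $u$ vanishes outside $[-m,m]$, it follows that $\|u\|_1\lesssim T^{-1/(2m)}$. This proves both assertions. □

When (Cap) fails, the noise hides certain perturbations beyond every polynomial order.

**Lemma 2.5.** *Suppose that $\mathbb E|\varepsilon|^\gamma<\infty$ for some $\gamma\in(0,1]$ and that* (Cap) *fails. For every $k\in\mathbb N$ there are arbitrarily large $T$ and real functions $u$, supported in $[-1,1]$, with*
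$$\int u=0,\qquad\max_{l\le r+1}\|u^{(l)}\|_\infty\le T^{-1},\qquad\|u\|_1\ge T^{-r-5},\qquad\|u*\varphi\|_1\le T^{-k}.$$

*Proof.* Choose $B\ge128$ so large that $\lambda:=\log(B/64)>4k/\gamma$, and put $A=8Be^{2B/\gamma}$. There are arbitrarily large $|t|$ with $\operatorname{cap}E_A(t)<\ell(t)/A$. For such $t$ write
$$T=2+|t|,\qquad\ell=\log T,\qquad N=\lceil\ell\rceil,\qquad I=[t-B\ell,t+B\ell].$$
All estimates below are for sufficiently large $T$.

*Step 1: there is a monic polynomial $P$ of degree $N$, with all zeros in $I$, such that $|P|\le(N/B)^N$ on $E_B(t)$.*

This is clear if $E_B(t)$ has fewer than $N$ points. Otherwise choose $x_1,\dots,x_N\in E_B(t)$ maximizing $\bar d$, and put $\rho=T^{-2B/\gamma}$. The moment assumption gives $|\widehat\varphi(x)-\widehat\varphi(y)|\le C|x-y|^\gamma$. Hence $|\widehat\varphi|\ge T^{-B}-CT^{-2B}\ge T^{-A}$ on each $[x_i-\rho,x_i+\rho]$, and these intervals lie in $E_A(t)$. By Lemma 1.3(iv),
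$$\bar d^{\,1-1/N}\le4\rho^{-1/N}\ell/A\le N/(2B).$$
Also $\bar d^{\,1/N}\le(2B\ell)^{1/N}\le2$, so $\bar d\le N/B$. By Lemma 1.3(iii), $P(x)=\prod_i(x-x_i)$ has the required property.

*Step 2: localization.* Put
$$U(x)=P(x)\Big(\frac{\sin y}{y}\Big)^{2N},\qquad y=\frac{x-t}{2N},\qquad V=\frac{U}{\sup_{\mathbb R}|U|}.$$
The function $U$ is entire of exponential type $1$. On $[t-N,t+N]$, Chebyshev's bound for monic polynomials gives $\max|P|\ge(N/2)^N$, and $(\sin y/y)^2\ge1/2$ there. So $\sup_{\mathbb R}|U|\ge(N/4)^N$.

Consequently $|V|\le(4/B)^N$ on $E_B(t)$. Outside $I$ we have $|P(x)|\le(2|x-t|)^N$, and hence
$$|V(x)|\le\Big(\frac{32N}{|x-t|}\Big)^N\le\Big(\frac{64}B\Big)^N.\tag{6}$$
On $I\setminus E_B(t)$ we have $|\widehat\varphi|<T^{-B}$. The three cases together give
$$\sup_{\mathbb R}|V\widehat\varphi|\le T^{-\lambda}.\tag{7}$$
From $|V|\le1$ and (6) we also get
$$\int|x|^l|V(x)|dx\le T^{l+1}\qquad(0\le l\le r+2).\tag{8}$$

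*Step 3: the perturbation.* Let $\widehat v=V$. By the Paley–Wiener theorem, $v$ is supported in $[-1,1]$. Since $\|v\|_1\ge\sup|V|=1$, we have $\|v'\|_1\ge\|v\|_\infty\ge1/2$. Let $u$ be the real or the imaginary part of $T^{-r-4}v'$, whichever has the larger $L^1$ norm. The first three assertions follow, using (8) for the derivatives.

By Plancherel's identity, (7) and (8), we have $\|u*\varphi\|_2^2\le T^{-\lambda}$. With $R=T^{\lambda/2}$,
$$\|u*\varphi\|_1\le\sqrt{2R+2}\,\|u*\varphi\|_2+\|u\|_1\mathbb P\{|\varepsilon|>R\}\lesssim T^{-\lambda/4}+T^{-\gamma\lambda/2}.$$
This is at most $T^{-k}$ for large $T$. □

The examples below use the functions $w_j:=2^{-j/2}\sum_{0\le k<2^j}\psi_{j,k}$. They are uniformly bounded, have integral zero and satisfy $b_j(w_j)=1$. We also fix a compactly supported $C^\infty$ density $f_0$ which is positive on a compact interval containing $[-1,1]$ and the supports of all these $\psi_{j,k}$.

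## 3. Main results and proofs

We first replace the single level used in [8, 21] by a window of levels. Let $f_n,\eta_n$ be as in Lemma 2.2(ii). For a window $h$, put $j_1=1$ and
$$j_n=\min\Big\{j_{n-1}+1,\ \sup\{j:2^{(r+1)h(j)}\eta_n\le1\}\Big\},\qquad\widehat s^{\,h}_n:=\min_{j_n\le i\le h(j_n)}a_i(f_n),$$
where $\sup\emptyset=1$. Every estimator which is pseudo-consistent on $\mathcal D$ is dominated by one of these, in the following sense.

**Theorem 3.1.** *Let $\mathcal N$ be admissible.*

(i) *For every window $h$, every $f\in\mathcal D$ and every $\varphi\in\mathcal N$, almost surely*
$$\liminf_{n\to\infty}\widehat s^{\,h}_n=s(f),\qquad\limsup_{n\to\infty}\widehat s^{\,h}_n=s^h(f).$$

(ii) *Fix a noise law. If an estimator satisfies $\liminf_n\widehat s_n\ge s(f)$ almost surely for every $f\in\mathcal D$, then there is a window $h$ such that $\limsup_n\widehat s_n\ge s^h(f)$ almost surely for every $f\in\mathcal D$.*

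*Consequently, an estimator which is pseudo-consistent on $\mathcal D$ and strongly consistent on a class $\mathcal F$ exists if and only if $\mathcal F$ is weakly self-similar.*

*Proof.* (i) Almost surely $j_n\to\infty$. Since $j_n$ never increases by more than one, it takes every value in $\mathbb N$. For large $n$ and $i\le h(j_n)$, (1) gives $|b_i(f_n)-b_i(f)|\le C2^{-ir}$, and so $|a_i(f_n)-a_i(f)|\le C/i$. Thus $\widehat s^{\,h}_n$ has the same limit points as the sequence $\min_{j\le i\le h(j)}a_i(f)$.

(ii) For $N\in\mathbb N$ and rational $q$ let
$$C_{N,q}=\big\{f\in\mathcal K_N:\ \mathbb P_f\{\widehat s_n<q\}\ge1/N\text{ for all }n\ge N\big\}.$$
This set is compact by (3). For its members, $\widehat s_n<q$ infinitely often with positive probability, so $s\le q$ on $C_{N,q}$. Lemma 2.1(ii) gives one window $h$ with $s^h\le q$ on every $C_{N,q}$.

If $\mathbb P_f\{\limsup_n\widehat s_n<q\}>0$, then $f\in C_{N,q}$ for large $N$, and hence $s^h(f)\le q$. So $\limsup_n\widehat s_n\ge q$ almost surely for every rational $q<s^h(f)$. □

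We now drop all requirements outside the class. Define the *smallest asymptotic error* $e(\mathcal F)$ as the infimum of those $\tau>0$ for which some estimator satisfies
$$\mathbb P_f\{|\widehat s_n-s(f)|>\tau\}\to0\qquad\text{for all }f\in\mathcal F,\ \varphi\in\mathcal N.\tag{9}$$

**Theorem 3.2.** *Let $\mathcal N$ be admissible and let $\mathcal F\subset\mathcal D$ be a class.*

(i) *The number $e(\mathcal F)$ does not depend on $\mathcal N$. It is zero if and only if $s$ has a consistent estimator on $\mathcal F$, and then $s$ has a strongly consistent one.*

(ii) *If $\mathcal F$ is $\sigma$-compact, then $e(\mathcal F)=\frac12\Gamma(\mathcal F)$. For a suitable window $h$, the upper limit of the absolute error of $\widehat s^{\,h}_n-e(\mathcal F)$ is almost surely at most $e(\mathcal F)$ on $\mathcal F$.*

(iii) *If $\mathcal F$ is Borel, then*
$$e(\mathcal F)=\frac12\sup\{\Gamma(K):\ K\subset\mathcal F\text{ compact}\}.$$
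*In particular, $s$ has a consistent estimator on $\mathcal F$ if and only if every compact subclass of $\mathcal F$ is weakly self-similar.*

*Proof.* Say that $\delta>0$ *separates* $\mathcal F$ if for every real $q$ there is a $\sigma$-compact set $S_q\subset\mathcal D$ with
$$\mathcal F\cap\{s\le q\}\subset S_q,\qquad s\le q+\delta\ \text{ on }\mathcal F\cap S_q.$$
Let $\Delta(\mathcal F)$ be the infimum of such $\delta$. Its definition does not involve the noise.

*Step 1: $\Delta(\mathcal F)\le2e(\mathcal F)$.* Suppose that (9) holds. Fix $\varphi\in\mathcal N$ and put
$$S_q=\bigcup_N\big\{f\in\mathcal K_N:\ \mathbb P_f\{\widehat s_n\le q+\tau\}\ge\tfrac12\text{ for all }n\ge N\big\}.$$
This set is $\sigma$-compact by (3), and it contains $\mathcal F\cap\{s\le q\}$ by (9). If $f\in\mathcal F\cap S_q$, the events $\{\widehat s_n\le q+\tau\}$ and $\{|\widehat s_n-s(f)|\le\tau\}$ meet for large $n$. So $s(f)\le q+2\tau$, and $2\tau$ separates $\mathcal F$.

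*Step 2: $2e(\mathcal F)\le\Delta(\mathcal F)$.* Let $\delta$ separate $\mathcal F$, and let $\eta>0$. The sets $S_q\cap\{s>q-\eta\}$, $q\in\eta\mathbb Z$, cover $\mathcal F$, and they are $\sigma$-compact by (2). A member of $\mathcal F$ in the set with index $q$ has $s\in(q-\eta,q+\delta]$.

List the compact pieces of all these sets and apply Lemma 2.2(i). Report the midpoint of the interval attached to the selected piece. Almost surely the error is eventually at most $(\delta+\eta)/2$.

*Step 3: proof of* (i). We have shown that $e=\Delta/2$, so $e$ does not depend on $\mathcal N$. A consistent estimator clearly forces $e(\mathcal F)=0$.

Conversely, if $e(\mathcal F)=0$, Step 2 gives estimators $\widehat s^{(k)}_n$ whose errors are almost surely eventually at most $1/k$. Let $k_n$ be the largest $k\le n$ for which the intervals $[\widehat s^{(i)}_n-1/i,\ \widehat s^{(i)}_n+1/i]$, $i\le k$, have a common point. Let $\widehat s_n$ be the least common point of the first $k_n$ intervals. For each fixed $k$, eventually the first $k$ intervals contain $s(f)$. Then $k_n\ge k$ and $|\widehat s_n-s(f)|\le2/k$. So $\widehat s_n\to s(f)$ almost surely.

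*Step 4: proof of* (ii). Let $\mathcal F$ be $\sigma$-compact and let $\delta$ separate it. The sets $\mathcal F\cap S_q$, with $q$ rational, are $\sigma$-compact. Lemma 2.1(ii) gives a window with $s^h\le q+\delta$ on each of them. Letting $q$ decrease to $s(f)$ shows that $s^h\le s+\delta$ on $\mathcal F$. Hence $\Gamma(\mathcal F)\le\Delta(\mathcal F)=2e(\mathcal F)$.

For the reverse inequality, take a window attaining $\Gamma(\mathcal F)$. By Theorem 3.1(i), all limit points of $\widehat s^{\,h}_n-\Gamma(\mathcal F)/2$ are within $\Gamma(\mathcal F)/2$ of $s(f)$.

*Step 5: proof of* (iii). For compact $K\subset\mathcal F$, part (ii) gives $\Gamma(K)=2e(K)\le2e(\mathcal F)$.

Now let $0<\delta<\Delta(\mathcal F)$. The intersection of an $F_\sigma$ subset of $L^1$ with $\mathcal D$ is $\sigma$-compact. Since $\delta$ does not separate $\mathcal F$, there is $q$ such that no $F_\sigma$ set contains $\mathcal A=\mathcal F\cap\{s\le q\}$ and misses $\mathcal B=\mathcal F\cap\{s>q+\delta\}$. The set $\mathcal A$ is Borel by (2).

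Lemma 1.2 gives a Cantor set $K\subset\mathcal A\cup\mathcal B\subset\mathcal F$ in which $\mathcal B$ is countable and dense. Then $\mathcal A$ is dense in $K$ as well, and Lemma 2.1(iii) gives $\Gamma(K)\ge\delta$. Hence $\sup_K\Gamma(K)\ge\Delta(\mathcal F)=2e(\mathcal F)$. □

Here are three values of $e$. In the first two cases, no estimator has a smaller worst-case asymptotic error than the best constant guess.

**Corollary 3.1.** *For every admissible family of noises the following hold.*

(i) $e(\mathcal D)=r/2$.

(ii) *If $p<\infty$ and $\mathcal F$ consists of all compactly supported log-concave densities, then $e(\mathcal F)=\frac12(r-\frac1p)$.*

(iii) *If $\mathcal F$ consists of all $f\in\mathcal D$ whose exponents $a_j$, computed with $2$ in place of $p$, converge to a positive limit, then $e(\mathcal F)=\frac12|\frac1p-\frac12|$.*

*Proof.* Each lower bound follows from Lemma 2.1(iii) and Theorem 3.2(ii), applied to a compact subclass. Below, $\xi$ runs over $\{0,1\}^{\mathbb N}$, where the sequences ending in zeros and those ending in ones are both dense. The constant $\eta>0$ is small enough to keep the functions nonnegative.

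(i) For $0<\sigma<r$, use the densities $f_0+\eta\sum_j\xi_j2^{-j\sigma}w_j$, and let $\sigma\to0$. The constant $r/2$ gives the upper bound.

(ii) A log-concave density has bounded variation, so $1/p\le s\le r$. This gives the upper bound. Let $K$ be the closure of the log-concave densities with support in $(-1,1)$ and supremum less than $1$. It consists of log-concave densities, and it is compact because their variations are bounded. Convolution with a narrow smooth log-concave kernel shows that $\{s=r\}$ is dense in $K$. Cutting off a short end of the support and normalizing creates a jump, so $\{s=1/p\}$ is dense too.

(iii) Let $s^{(2)}$ be the limit in the statement. It has a strongly consistent estimator by Theorem 3.1(i) for $p=2$. Comparison of the $l_p$ and $l_2$ norms in dimension $O(2^j)$ shows that $s$ lies between $s^{(2)}$ and $s^{(2)}+\frac1p-\frac12$. This gives the upper bound. For the lower bound use
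$$f_0+\eta\sum_j2^{-j}\big(\xi_jw_j+(1-\xi_j)\psi_{j,0}\big).$$
All these densities have $s^{(2)}=1$. They have $s=1$ if $\xi$ ends in ones, and $s=\frac12+\frac1p$ if $\xi$ ends in zeros. □

We turn to rates, and from now on the noise is known. A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. We say that $s$ is *estimable at rate $\omega$* on $\mathcal F$ if there is an estimator such that, for every $f\in\mathcal F$,
$$|\widehat s_n-s(f)|=O_{\mathbb P}\big(\omega(n^{-c})\big)\quad\text{for some }c=c(f)>0.$$
The modulus $\omega(x)=x$ describes polynomial rates. The modulus $\omega_0(x)=1/\log(e+1/x)$ describes the rate $1/\log n$, and here $c$ plays no role. At that accuracy, substituting $\widehat s_n$ for $s$ in the usual resolution $n^{1/(2s+1)}$ changes it only by a bounded factor.

**Theorem 3.3.** *Let $\varphi$ be any known noise law, $\omega$ a modulus and $\mathcal F\subset\mathcal D$ any class. Then $s$ is estimable at rate $\omega$ on $\mathcal F$ if and only if $\mathcal F$ is a countable union of relatively closed subsets, on each of which*
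$$|s(f)-s(f')|\le C\,\omega\big(d_\varphi(f,f')^c\big)\tag{10}$$
*for some $C,c>0$. In that case the rate can be attained almost surely.*

*Proof.* Since $s$ is bounded, (10) needs to be checked only for small $d_\varphi(f,f')>0$.

Suppose that $\widehat s_n$ has rate $\omega$. Then $\mathcal F$ is covered by the sets
$$\mathcal F_m=\Big\{f\in\mathcal F:\ \mathbb P_f\{|\widehat s_n-s(f)|\le m\omega(n^{-1/m})\}\ge\tfrac34\text{ for all }n\ge m\Big\}.$$
Let $f,f'\in\mathcal F_m$ with $d=d_\varphi(f,f')$ small, and take $n=\lceil d^{-1/2}\rceil$. Then $n\ge m$ and $nd/2\le1/4$. By (3), the two events belonging to $f$ and $f'$ meet. Hence
$$|s(f)-s(f')|\le2m\,\omega(d^{1/(2m)}).$$

This inequality extends to the closure of $\mathcal F_m$ in $\mathcal F$, once we show that $s(f_k)\to s(f)$ whenever $f_k\in\mathcal F_m$ and $f_k\to f\in\mathcal F$. Given $\eta>0$, fix $n\ge m$ with $m\omega(n^{-1/m})\le\eta$ and $\mathbb P_f\{|\widehat s_n-s(f)|\le\eta\}\ge3/4$. By (3) again, $|s(f_k)-s(f)|\le2\eta$ for large $k$. This proves necessity.

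For sufficiency, intersect the given subsets with the sets $\mathcal K_m$. Each resulting piece has compact closure in $\mathcal D$, and this closure meets $\mathcal F$ only in the piece itself. By Lemma 2.2(i), we can select a piece from the data so that almost surely the selection eventually stays at one piece containing $f$. Let $f_n$ be the estimator of Lemma 2.3 for the selected piece. By the Borel–Cantelli lemma and (10), $|s(f_n)-s(f)|=O(\omega(n^{-c'}))$ almost surely, for some $c'>0$. □

The last theorem identifies the noises which preserve these rates.

**Theorem 3.4.** *Let $\varphi$ be a known noise law with $\mathbb E|\varepsilon|^\gamma<\infty$ for some $\gamma>0$. The following are equivalent.*

(a) *Condition* (Cap) *holds.*

(b) *For every nonempty $\mathcal K_m$ there is $c>0$ such that $\inf_{f_n}\sup_{f\in\mathcal K_m}\mathbb E_f\|f_n-f\|_1=O(n^{-c})$, the infimum being over all estimators based on $Y_1,\dots,Y_n$.*

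(c) *For every class and every modulus $\omega$, if $s$ is estimable at rate $\omega$ from clean data, then it is estimable at rate $\omega$ from the noisy data.*

(d) *Statement* (c) *holds for the single rate $1/\log n$.*

*The implications from* (a) *need no moment assumption.*

*Proof.* Assume (a). Lemma 2.3 for $\mathcal F=\mathcal K_m$ and Lemma 2.4 give (b).

For (c), take the subsets which Theorem 3.3 provides for clean data, and intersect them with the sets $\mathcal K_m$. On each intersection, Lemma 2.4 turns (10) for the $L^1$ distance into (10) for $d_\varphi$. Theorem 3.3 now gives (c). Clearly (c) implies (d).

Suppose that (a) fails. We may assume $\gamma\le1$, and we put $R=r+5$.

*Failure of* (b). Let $T,u$ be as in Lemma 2.5 for a given $k$. For large $T$, the densities $f_0$ and $f_0+u$ lie in one $\mathcal K_m$, independent of $k$ and $T$. Take $n=\lfloor T^k/2\rfloor$. By (3), the two laws of the sample are within $1/4$ in total variation. So every estimator has risk at least $\frac38\|u\|_1\gtrsim n^{-R/k}$ at one of the two densities. Since $k$ is arbitrary and $T$ is arbitrarily large, (b) fails.

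*Failure of* (d). For each $k$ choose $T_k,u_k$ from Lemma 2.5, with $T_1$ large and $T_{k+1}\ge T_k^{k+R}$. Put $j_k=\lceil(k+R)\log_2T_k\rceil$. For $\xi\in\{0,1\}^{\mathbb N}$ define
$$\sigma_k(\xi)=1+\sum_{i\le k}\frac{\xi_i}{\log T_i},\qquad f_\xi=f_0+\sum_k\xi_ku_k+\sum_k2^{-j_k\sigma_k(\xi)}w_{j_k}.$$
If $T_1$ is large, every $f_\xi$ is a density and $\sigma(\xi):=\lim_k\sigma_k(\xi)<3/2$. The function $f_0+\sum_k\xi_ku_k$ has compact support and $r+1$ bounded derivatives, so it contributes $O(2^{-jr})$ to $b_j$. Therefore $s(f_\xi)=\sigma(\xi)$.

Suppose that $\xi$ and $\xi'$ first differ at $k$. Then $f_\xi-f_{\xi'}$ equals $\pm u_k$ up to a function of $L^1$ norm at most $C(T_{k+1}^{-1}+2^{-j_k})\le CT_k^{-k-R}$. Consequently
$$\|f_\xi-f_{\xi'}\|_1\ge\tfrac12T_k^{-R},\qquad d_\varphi(f_\xi,f_{\xi'})\le2T_k^{-k},\qquad\frac1{2\log T_k}\le|s(f_\xi)-s(f_{\xi'})|\le\frac2{\log T_k}.\tag{11}$$

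Let $\mathcal F=\{f_\xi\}$. It is homeomorphic to $\{0,1\}^{\mathbb N}$. By (11), $|s(f)-s(f')|\lesssim\omega_0(\|f-f'\|_1)$ on $\mathcal F$. So Theorem 3.3 gives the rate $1/\log n$ from clean data.

Suppose that this rate were attainable from the noisy data. By Theorem 3.3 and Baire's theorem, (10) with $\omega=\omega_0$ would hold on a nonempty open subset of $\mathcal F$. Such a set contains pairs which first differ at arbitrarily large $k$. For them, (10) and (11) give $1/\log T_k\lesssim1/(k\log T_k)$, a contradiction. □

As an example, consider self-similar densities with unknown constants, in the style of [2].

**Corollary 3.2.** *Let $\mathcal F$ consist of all $f\in\mathcal D$ for which there are $\sigma\in(0,r]$ and $m\in\mathbb N$ with*
$$b_j(f)\le m2^{-j\sigma},\qquad\max_{j\le i\le mj}2^{i\sigma}b_i(f)\ge1/m\qquad(j\ge m).$$
*For every known noise, $s$ can be estimated on $\mathcal F$ with error $O(1/\log\log n)$ almost surely. Under* (Cap) *the error can be made $O(1/\log n)$.*

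*Proof.* Here $s(f)=\sigma$. For each $m$, the densities satisfying the two inequalities with some $\sigma\in[1/m,r]$ form a relatively closed set, and these sets cover $\mathcal F$.

Let $f,f'$ lie in one of them, with exponents $\sigma\le\sigma'$ and small distance $d=\|f-f'\|_1>0$. Take $j=\lfloor c\log(1/d)\rfloor$ with $c$ small. By (1), $|b_i(f)-b_i(f')|\le2^{-ir}/(2m)$ for $i\le mj$. Hence for some $i\ge j$,
$$2^{-i\sigma}/(2m)\le b_i(f')\le m2^{-i\sigma'}.$$
Thus $\sigma'-\sigma\lesssim1/\log(1/d)$. Now intersect with the compact sets $\mathcal K_1,\mathcal K_2,\dots$ and apply Lemma 2.4 and Theorem 3.3. □

*Remark 3.1.* By Lemma 1.3(i), (Cap) holds whenever $|E_A(t)|\gtrsim\ell(t)$ for some $A$. This covers (C). It also covers every noise with an atom. Indeed, the mean of $|\widehat\varphi|^2$ over $[t-\Lambda,t+\Lambda]$ tends to the sum of the squared masses of the atoms as $\Lambda\to\infty$, uniformly in $t$. Gaussian and Cauchy noises fail (Cap).

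For compactly supported noise, (Cap) is equivalent to the condition of Ehrenpreis that, for some $A$, all the sets $E_A(t)$ are nonempty. To see this, let $x_0\in E_A(t)$ and $\ell=\ell(t)$. Suppose that $|\widehat\varphi|\le e^{-A'\ell}$ on at least half of $[x_0-\ell,x_0+\ell]$. Apply (4) at $x_0$ with $\mu=\varphi$, $D=4$ and $N=\lceil C\ell\rceil$, where $C$ is large. This gives $e^{-A\ell}\le4^Ne^{-A'\ell}+2e^{-N}$, which is false for a sufficiently large constant $A'$. So $|E_{A'}(t)|\ge\ell$. In particular, uniform noise satisfies (Cap).

*Remark 3.2.* Capacity cannot be replaced by Lebesgue measure in general. Let $F_k$ be the Fejér density with $\widehat F_k(t)=(1-2k^2|t|)_+$, and let the noise have density
$$\frac6{\pi^2}\sum_{k\ge1}k^{-2}(1+\cos kx)F_k(x).$$
It has finite moments of all positive orders below $1/2$, and $\widehat\varphi$ vanishes outside a set of finite measure. However, $\widehat\varphi\gtrsim k^{-2}$ within $1/(4k^2)$ of $\pm k$. For large $|t|$, take $N=\lceil\ell(t)\rceil$ consecutive integers next to $t$ and $\rho=(2+|t|)^{-3}$. Then $\bar d\gtrsim N$ and $\rho^{1/N}\ge e^{-3}$, so Lemma 1.3(iv) gives (Cap).

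*Remark 3.3.* The passage to compact subclasses in Theorem 3.2(iii) is needed. The Borel class $\{s=1\}$ has a constant consistent estimator, but it is not weakly self-similar. Given $h$, choose levels with $i_{k+1}>h(i_k+1)$. For small $\eta>0$, the density $f_0+\eta\sum_k2^{-i_k}w_{i_k}$ has $s=1$ and $s^h=r$.

Finally, we note what the theorems leave open. They do not identify the best exponent $c$ in the polynomial rates. The estimator for a general Borel class comes from an existence argument, whereas on $\sigma$-compact classes the window estimator suffices. The necessity of (Cap) is proved only for noises with a finite moment of some positive order.
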